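# Limits of Score Debiasing in Poisson PCA When Finitely Many Moments of the Loading Errors Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family PCA obtains the scores of a count vector by Poisson regression on estimated loadings. Huang and Lee (2023) debias the loadings and then treat their remaining error as normal measurement error. We determine how accurately scores can be estimated in this measurement error model when normality is weakened to agreement of the first $q$ conditional moments, so that the error law may depend on the loading. We assume known offsets, $d$ independent loadings whose distribution fills a ball, and Poisson means of order $\rho\le 1$. Let $K$ be the largest integer with $d\rho^K\ge K!$. As $K\to\infty$, the minimax error is $\exp\{-(\kappa+o(1))K\}$, and we give $\kappa$ in closed form for every $q$ and every number of components. For fixed $\rho$ this is $d^{-(\kappa+o(1))/\log\log d}$, so no finite number of moments yields a polynomial rate. If $\rho$ decays as any power of $d$, no estimator is uniformly consistent. Passing from one component to several costs exactly one moment. The proofs rest on a sharp Bernstein–Walsh type inequality for polynomials in $\lambda$ and $\log\lambda$.

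## 1 Introduction

Word counts, species abundances and listening histories are often summarized by a few latent scores per observation. Exponential family PCA (Collins et al., 2001) computes such scores from a low-rank model for the logarithms of Poisson means. After the loadings have been learned, the score of a new observation is the coefficient of a Poisson regression whose covariates are the estimated loadings. Errors in these covariates bias the score, and adding more variables does not remove this bias.

Huang and Lee (2023) proposed a correction in stages. They reduce the bias of the loadings by an iterated bootstrap, for which they prove a bias of order $n^{-2}$ under an assumed expansion in the training sample size $n$. They model the remaining error as normal with a common variance. They then adjust the scores by SIMEX (Cook and Stefanski, 1994) or by the method of Firth (1993). Their theorem concerns the first moment of the loading error, while their model for scores specifies its whole distribution. This raises a question about the limits of the approach. If the loadings were exactly unbiased, and their error variance and several higher moments were also known exactly, how good could the scores be?

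Existing results on measurement error use other kinds of information. For normal errors of known variance, corrected scores give root-$d$ estimators (Stefanski, 1989; Nakamura, 1990). Schennach and Hu (2013) obtain identification without side information when the error is independent of the true covariate. Hu and Schennach (2008) allow dependence but use an instrument. Evdokimov and Zeleneev (2023) correct finitely many moments and obtain parametric rates when the error variance shrinks with the sample size. Woolsey and Huang (2025) reduce the bias caused by non-normal errors, with Poisson regression as an example. We know of no minimax rate for Poisson regression with errors of fixed size restricted only through finitely many conditional moments.

The closest work in technique concerns linear functionals of mixing distributions, where polynomial approximation and moment matching give matching bounds (Lepski et al., 1999; Wu and Yang, 2016). In particular, Ali (2026) finds the exact exponent, on the scale $\log d/\log\log d$, for a linear functional of a bivariate Poisson mixture. Our use of factorial moments and our total variation bound follow this literature. A score, however, is not a linear functional. It determines the surface on which the latent variables lie, and its exponent comes from a different extremal problem.

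We solve that problem and obtain the exact minimax exponent for every number of known moments and every number of components. We assume that the true loadings fill a ball and that the Poisson means are bounded. The lower bound applies to every procedure based on the new counts, the offsets and the estimated loadings. It therefore covers SIMEX with any extrapolant, Firth's correction and their combinations. It persists when the errors are required to be within any fixed total variation distance of normal.

Section 2 describes the model and two motivating examples. Section 3 states the lower bound, a matching estimator and the inequality behind both. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Scores from estimated loadings

Consider a new observation $(x_1,\dots,x_d)$ with score $a\in\mathbb R^k$. Variable $j$ has true loading $v_j\in\mathbb R^k$ and estimated loading $w_j$. The pairs $(v_j,w_j)$ are independent copies of a pair $(v,w)$. Given these pairs, the counts are independent with
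$$
x_j\sim \mathrm{Poisson}\{\exp(\mu_j+a^\top v_j)\},\qquad j=1,\dots,d. \tag{1}
$$
We observe $(x_j,w_j)_{j\le d}$. As in the simulations of Huang and Lee, the offsets $\mu_j$ are known and control the sparsity. We assume $|\mu_j-\log\rho|\le b_0$, where $b_0$ is fixed and $\rho\in(0,1]$ may depend on $d$.

Fix $0<L_0\le L$ and $c_0\in(0,1)$.

**Assumption 1.** For some unknown $R\in[1/2,1]$, the law $\nu$ of $v$ is supported in the ball $\{|v|\le R\}$ and is at least $c_0$ times the uniform distribution on that ball. Moreover, $L_0\le R|a|\le L$.

Thus $L$ bounds the deviation of the natural parameters from the offsets.

The model of Huang and Lee takes $w=v+\sigma Z$ with $Z\sim N(0,I_k)$. We retain only its first $q$ moments. Fix $q\ge1$, $\sigma>0$ and $M_0>E|\sigma Z|^{2q}$.

**Assumption 2.** For every multi-index $\beta$ with $|\beta|\le q$,
$$
E[(w-v)^\beta\mid v]=E(\sigma Z)^\beta .
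$$
Also, $E|w-v|^{2q}\le M_0$.

For $q=1$ the estimated loadings are exactly unbiased. For $q=2$ their error covariance, which is the input to SIMEX, is also known exactly. The error law may otherwise depend on $v$, as the sampling distribution of a Poisson regression coefficient does.

### 2.2 Motivating examples

Write $(x)_r=x(x-1)\cdots(x-r+1)$. The first example shows that the equal variance assumption is not needed for one component, provided the errors are symmetric. Put
$$
\hat S(b)=\frac1d\sum_{j=1}^d\Big[\{e^{-2\mu_j}(x_j)_2-e^{-\mu_j}x_j\}e^{-bw_j/2}-\{e^{-\mu_j}x_j-1\}e^{bw_j/2}\Big].
$$
Exponential weights of a related kind were used for logistic regression by Huang and Wang (2001).

**Proposition 1.** *Let $k=1$ and let Assumption 1 hold. Suppose that $w-v$ is symmetric given $v$ and that $Ee^{3L|w-v|}\le M_1$. A minimizer $\hat a$ of $|\hat S|$ on $[-2L,2L]$ satisfies $E|\hat a-a|\le C(d\rho^2)^{-1/2}$, where $C$ depends only on $L_0,L,c_0,b_0,M_1$.*

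In the second example, $k=1$ and the loadings are only known to be unbiased. With $\lambda=e^{av}$,
$$
a=\frac{E[(\lambda-1)\log\lambda]}{E[(\lambda-1)w]}.
$$
The denominator has an unbiased estimator, and so does the mean of any polynomial in $\lambda$. Approximating $\log\lambda$ on $[e^{-L},e^L]$ by a polynomial of degree $m$ gives a bias that decays exponentially in $m$, with exponent $\log\coth(L/2)$. For $L=1$ this exponent is $0.77$. We will see that the optimal exponent is $4.71$, and that the rate in Proposition 1 is nevertheless out of reach.

## 3 Main Results

Let $\mathcal R=\inf_{\hat a}\sup E|\hat a-a|$. The supremum is over all scores and laws of $(v,w)$ satisfying Assumptions 1 and 2, and randomized estimators are allowed. Constants $c,C>0$ may depend on $k,q,\sigma,L_0,L,c_0,b_0,M_0$, but not on $d$, $\rho$ or the offsets. Define
$$
K=\max\{m\ge0:\ d\rho^m\ge m!\},\qquad
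p=\begin{cases}q+1,&k=1,\\ q,&k\ge2.\end{cases}
$$
The integer $K$ is roughly the largest count in the observation. With $s_p=\sin(\pi\lfloor p/2\rfloor/p)$, let
$$
\kappa_p(L)=p\,\operatorname{arcosh}\left\{s_p\Big(1+\coth\frac Lp\Big)+\sqrt{1+\frac{s_p^2}{\sinh^2(L/p)}}\right\}. \tag{2}
$$
For even $p$ this equals $p\operatorname{arcosh}\{1+2\coth(L/p)\}$. At $L=1$, the values for $p=1,2,3,4$ are $0$, $4.71$, $7.58$ and $11.62$.

### 3.1 Lower Bound for Scores

**Theorem 1.** *Under Assumptions 1 and 2, for all $d\ge1$ and $\rho\in(0,1]$,*
$$
\mathcal R\ \ge\ \exp\Big\{-\kappa_p(L)K-C\,\frac{K+2}{\log(K+2)}\Big\}.
$$
*If $p=1$, then $\mathcal R\ge (K+2)^{-C}$. For any fixed $\tau>0$, both bounds remain true, with $C$ depending on $\tau$, if the law of $w$ given $v$ must also be within total variation distance $\tau$ of $N(v,\sigma^2I_k)$ for every $v$.*

The proof, in Appendix C, compares two models. One has exactly the normal errors of Huang and Lee. The other has a different score and slightly non-normal errors with the same first $q$ moments.

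The case $p=1$ is that of several components whose loadings are only known to be unbiased. In that case the error cannot decrease faster than a power of $1/\log d$.

### 3.2 Factorial Moment Matching

Let $H_\beta(w)=E(w+i\sigma Z)^\beta$. These real Hermite polynomials, for $|\beta|\le q$, form a basis of the polynomials of degree at most $q$. The moment condition in Assumption 2 is equivalent to $E[H_\beta(w)\mid v]=v^\beta$ for $|\beta|\le q$. Hence
$$
\hat M_{r\beta}=\frac1d\sum_{j=1}^d e^{-r\mu_j}(x_j)_rH_\beta(w_j)
\quad\text{is unbiased for}\quad
M_{r\beta}(a,\nu)=\int e^{ra^\top v}v^\beta\,d\nu(v).
$$

**Algorithm 1** (for $K\ge 10$).

1. Set $m=K-\lceil K/\sqrt{\log K}\,\rceil$, and compute $\hat M_{r\beta}$ for $0\le r\le m$ and $|\beta|\le q$.
2. Among pairs $(a,\nu)$ satisfying Assumption 1, choose $(\hat a,\hat\nu)$ that minimizes $\max_{r,\beta}|\hat M_{r\beta}-M_{r\beta}(a,\nu)|$ to within $e^{-K^2}$.
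3. Return $\hat a$.

The choice can be made measurable by searching a countable family whose moment vectors are dense.

**Theorem 2.** *Let $p\ge2$. As $K\to\infty$, the estimator in Algorithm 1 satisfies*
$$
E|\hat a-a|\le\exp\{-(\kappa_p(L)-o(1))K\}
$$
*uniformly under Assumptions 1 and 2.*

The proof is in Appendix D. Together, the two theorems give the minimax exponent.

**Corollary 1.** *Under Assumptions 1 and 2, let $d\to\infty$.*

1. *If $\log(1/\rho)=o(\log d)$, then $\log\mathcal R=-(\kappa_p(L)+o(1))K$. In particular, for fixed $\rho$,*
$$\mathcal R=d^{-(\kappa_p(L)+o(1))/\log\log d}.$$
2. *If $\rho\le d^{-\alpha}$ for a fixed $\alpha>0$, then $\mathcal R$ is bounded away from zero.*

Indeed, $K\to\infty$ exactly when $\log(1/\rho)=o(\log d)$, and $K\sim\log d/\log\log d$ for fixed $\rho$. When $p=1$, the upper bound in part 1 follows from $|a|\le2L$. In part 2 we have $K\le1/\alpha$. So an observation may contain $d^{0.99}$ counts in total and still have a score that cannot be estimated uniformly consistently.

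### 3.3 The Extremal Problem

Let $\mathcal F_{m,p}$ be the real span of the functions $u^le^{ru}$ with $0\le l<p$ and $0\le r\le m$. Each $F\in\mathcal F_{m,p}$ has a unique form $F(u)=\Phi(e^u,u)$, where $\Phi(\lambda,y)$ is a polynomial. Define
$$
DF(u)=(\partial_y\Phi)(e^u,u).
$$
The operator $D$ commutes with translations and with multiplication by polynomials in $e^u$. Taylor's formula gives
$$
\Phi(e^u,u+y)=\sum_{j<p}D^jF(u)\,y^j/j!. \tag{3}
$$
If $\Phi$ is used as an estimating function, then $F$ measures its bias and $DF$ measures its sensitivity to the score. We write $\|\cdot\|_I$ for the supremum norm on a set $I$.

**Theorem 3.** *Fix an integer $p\ge1$ and $L>0$. Let $I=[u_1-2L,u_1]$ and $\kappa=\kappa_p(L)$.*

*(i) For all $m\ge1$, $F\in\mathcal F_{m,p}$ and $0\le j<p$,*
$$
\|D^jF\|_I\le Cm^2e^{\kappa m}\|F\|_I,\qquad \|F'\|_I\le Cm^4\|F\|_I .
$$

*(ii) Let $p\ge2$ and $\varepsilon>0$. There are $\eta_1\in(0,\varepsilon)$ and $\eta_2>0$ such that, for all large $m$, some $F\in\mathcal F_{m,p}$ satisfies*
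$$
\|F\|_I=1,\qquad \|DF\|_I\ge e^{(\kappa-\varepsilon)m},
$$
*with $DF\ge0$ on $[u_1-\eta_1,u_1]$ and $|DF|\le e^{-\eta_2m}\|DF\|_I$ on the rest of $I$.*

Such forms in $\lambda$ and $\log\lambda$ appear in Mahler (1953). Related inequalities were proved for Müntz spaces by Borwein and Erdélyi (1997), and for exponential curves by Coman and Poletsky (2010).

Our proof, in Appendix B, replaces each frequency of multiplicity $p$ by $p$ equally spaced frequencies. This changes norms by only a polynomial factor and reduces the problem to ordinary polynomials in $e^{u/p}$.

## 4 Conclusion and Discussion

We have found the best exponent for score estimation from finitely many conditional moments of the loading errors. Under our assumptions, correcting more moments changes the exponent but never produces a polynomial rate. For one component, symmetry of the errors gives a root-$d$ rate at fixed sparsity, even with unknown and unequal variances. The shape of the error distribution therefore deserves attention alongside its bias and variance.

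The results have several limits. They concern the measurement error model (1), and do not restrict methods that return to the training counts or use the exact sampling law of the loadings. The loadings are bounded and $\sigma$ is fixed, whereas Huang and Lee simulate normal loadings. The exponent is asymptotic, and ordinary sampling error may dominate when $d$ is a few hundred. Finally, when $p=1$ we show that the exponent is zero but do not determine the finer rate.

# Appendix

## A Proof of Proposition 1

By symmetry, $E[e^{\pm b(w-v)/2}\mid v]$ have a common value $t_b(v)\ge1$. Therefore
$$
S(b):=E\hat S(b)=E\big[t_b(v)\,e^{bv/2}(e^{av}-1)(e^{(a-b)v}-1)\big].
$$
The integrand has the sign of $a(a-b)$ and modulus at least $c|a||a-b|v^2$. By Assumption 1, $|S(b)|\ge c|a-b|$ on $[-2L,2L]$. Since $S(a)=0$,
$$
c|\hat a-a|\le2\sup_{|b|\le 2L}|\hat S(b)-S(b)|\le2|\hat S(0)-S(0)|+2\int_{-2L}^{2L}|\hat S'-S'|\,db .
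$$
Each summand of $\hat S$ or $\hat S'$ has second moment at most $C\rho^{-2}$. Taking expectations proves the claim. ∎

## B Proof of Theorem 3

We use two classical facts. For an interval $[\alpha,\alpha']$, define $G\ge0$ on $\mathbb C$ by
$$\cosh G(z)=\frac{|z-\alpha|+|z-\alpha'|}{\alpha'-\alpha}.$$
Bernstein's inequality states that $|\Pi(z)|\le e^{NG(z)}\|\Pi\|_{[\alpha,\alpha']}$ for every polynomial $\Pi$ of degree at most $N$. The Chebyshev polynomial of degree $N$ for this interval has norm $1$ there, and modulus at least $\sinh(NG(z))$ at $z$.

### B.1 Separating the frequencies

Put $\omega_l=(2l-p+1)/(2p)$ for $0\le l<p$. Let
$$
\mathcal F^*_{m,p}=\operatorname{span}\{e^{(r+\omega_l)u}:0\le r\le m,\ 0\le l<p\}
=\{e^{\omega_0u}\Pi(e^{u/p}):\deg\Pi<p(m+1)\}.
$$
For $u\in\mathbb C$, let $[0,u]$ denote the straight segment from $0$ to $u$.

**Lemma 1.** *There is a linear bijection $F\mapsto F^*$ from $\mathcal F_{m,p}$ to $\mathcal F^*_{m,p}$ such that, for $|u|\le U$,*
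$$
|F(u)|\le Cm\,e^{m(\operatorname{Re}u)_+}\|F^*\|_{[0,u]},
$$
*and the same holds with $F$ and $F^*$ exchanged. Here $C$ depends only on $p$ and $U$.*

*Proof.* The Laplace transforms of the two spaces consist of the functions
$$
\frac{Q(s)}{\prod_r(s-r)^p}\qquad\text{and}\qquad\frac{Q(s)}{\prod_{r,l}(s-r-\omega_l)},\qquad \deg Q<p(m+1).
$$
Match the elements that have the same numerator. The $\omega_l$ are symmetric about zero, so the first transform is the second multiplied by
$$
\chi(s)=\prod_{r=0}^m\ \prod_{l:\,\omega_l>0}\Big(1-\frac{\omega_l^2}{(s-r)^2}\Big).
$$
Let $\Gamma$ be the contour at distance $1$ from $[0,m]$. On $\Gamma$, the sum $\sum_r|s-r|^{-2}$ is bounded by an absolute constant. Since $\omega_l^2<1/4$, both $\chi$ and $1/\chi$ are bounded on $\Gamma$ by a constant depending only on $p$.

The rational function $\chi-1$ vanishes at infinity and has its poles inside $\Gamma$. It is therefore the Laplace transform of
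$$\psi(z)=\frac1{2\pi i}\oint_\Gamma(\chi(s)-1)e^{sz}\,ds,$$
and
$$
F(u)=F^*(u)+\int_0^u\psi(u-z)F^*(z)\,dz .
$$
This holds for $u>0$, and for all complex $u$ by analytic continuation.

For $s\in\Gamma$ and $z\in[0,u]$ we have $\operatorname{Re}(sz)\le m(\operatorname{Re}u)_++U$. The contour has length $2m+2\pi$, which gives the first bound. The poles of $1/\chi$ also lie inside $\Gamma$, so the same argument gives the second. ∎

For $\ell>0$, define
$$
g_\ell(z)=p\operatorname{arcosh}\frac{|e^{z/p}-1|+|e^{z/p}-e^{-\ell/p}|}{1-e^{-\ell/p}}.
$$
Apply Lemma 1 on $[-\ell,0]$, then Bernstein's inequality on $[e^{-\ell/p},1]$, then Lemma 1 again. For $F\in\mathcal F_{m,p}$ and $|u|\le U$, this gives
$$
|F(u)|\le C(p,\ell,U)\,m^2\exp\Big\{m(\operatorname{Re}u)_++m\max_{[0,u]}g_\ell\Big\}\|F\|_{[-\ell,0]}. \tag{4}
$$

By translation, take $u_1=0$. Write $g=g_{2L}$, $J=\lfloor p/2\rfloor$ and $Y=2\pi J$. Substitution in (2) shows that $g(iY)=\kappa$.

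For fixed $x$, the function $g(x+iy)$ is even in $y$ and strictly increasing on $0\le y\le p\pi$. If $p\ge2$, then $\cos(Y/p)<0$, so $g(x+iY)$ increases with $x$. Hence
$$
g(x+iy)\le\kappa\qquad\text{for }x\in I,\ |y|\le Y. \tag{5}
$$
This also holds for $p=1$, because $g=0$ on $I$.

### B.2 Proof of part (i)

The polynomial in $y$ in (3) has degree less than $p$, and it equals $F(u+2\pi il)$ at $y=2\pi il$ for each integer $l$. Since $2J+1\ge p$, Lagrange interpolation gives
$$
|D^jF(u)|\le C\max_{|l|\le J}|F(u+2\pi il)|,\qquad u\in\mathbb C. \tag{6}
$$
The first inequality follows from (4)–(6).

Within distance $m^{-2}$ of $I$ we have $g\le C/m$. By (4), $|F|\le Cm^2\|F\|_I$ on this convex neighborhood. Cauchy's estimate gives the second inequality.

### B.3 Proof of part (ii)

Fix a small $\eta>0$. Constants in exponents below do not depend on $\eta$, and $m$ is taken large after $\eta$ is fixed.

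*Step 1: a large value near the endpoint.* The number $Y$ is an endpoint of the interval $((p-1)\pi,p\pi)$. Choose $y$ in this interval so close to $Y$ that
$$
g(iy)-g_\eta(i(y-Y))>\kappa-\eta. \tag{7}
$$
Let $F^*(u)=e^{\omega_0u}\Pi(e^{u/p})$, where $\Pi$ is the Chebyshev polynomial of degree $p(m+1)-1$ for $[e^{-2L/p},1]$. Let $F_1$ be the corresponding element of $\mathcal F_{m,p}$, rescaled so that $\|F_1\|_I=1$. The two directions of Lemma 1 give a point $t=t_m\in[0,y]$ with
$$
|F_1(it)|\ge cm^{-2}e^{mg(iy)}.
$$
By (4), $|F_1(it)|\le Cm^2e^{mg(it)}$. Strict monotonicity of $g$ forces $t_m\to y$.

For $1\le l\le p-1$ we have $|y-2\pi l|<y$. By (4), the values $F_1(it-2\pi il)$ are therefore exponentially smaller than $F_1(it)$.

Put $z_0=i(t-Y)$, and interpolate (3) at $u=z_0$ using the nodes $2\pi i(J-l)$, $0\le l<p$. The node with $l=J$ is zero, and $J\ge 1$. So the Lagrange polynomial belonging to $l=0$ has a simple zero at the origin, and its derivative there is a nonzero constant. Hence
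$$|DF_1(z_0)|\ge cm^{-2}e^{mg(iy)}.$$
Now apply (4) to $DF_1$ with $\ell=\eta$, and use (7). This gives a real point $x\in[-\eta,0]$ with
$$
|DF_1(x)|\ge e^{(\kappa-\eta)m}. \tag{8}
$$

*Step 2: removing sign changes.* The function $\cosh(g/p)$ is locally Lipschitz and $\kappa>0$. Hence $g\le\kappa+C\eta$ within distance $5\eta$ of $[-iY,iY]$. By (4) and (6),
$$|DF_1(z)|\le e^{(\kappa+C\eta)m}\qquad\text{for }|z-x|\le4\eta.$$
Let $z_1,\dots,z_N$ be the zeros of $DF_1$ in $[-2\eta,0]$, listed with multiplicity. Jensen's formula and (8) give
$$
\sum_{h=1}^N\log\frac{4\eta}{|z_h-x|}\le C\eta m .
$$
Each term is at least $\log2$, so $N\le C\eta m$.

Let $Q(u)=\pm\prod_h(e^u-e^{z_h})$, with the sign chosen so that $Q\,DF_1\ge0$ on $[-2\eta,0]$. Then $|Q|\le1$ on $I$. The last display also gives
$$|Q(x)|\ge e^{-C\eta\log(1/\eta)m}.$$

*Step 3: localization.* Let $T(u)$ be the Chebyshev polynomial of degree $\lceil\eta^{1/3}m\rceil$ for $[e^{-2L},e^{-2\eta}]$, evaluated at $e^u$. Then $|T|\le1$ on $[-2L,-2\eta]$ and $T\ge1$ on $[-2\eta,0]$. Also,
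$$
T(x)\ge e^{c\eta^{5/6}m},\qquad \|T\|_I\le e^{C\eta^{1/3}m}.
$$
Set $F_2=QTF_1$, so that $DF_2=QT\,DF_1$. For small $\eta$, the quantity $\eta^{5/6}$ dominates $\eta\log(1/\eta)$. Therefore:

- $DF_2\ge0$ on $[-2\eta,0]$, and $DF_2(x)\ge e^{(\kappa+\eta)m}$.
- $|DF_2|\le Cm^2e^{\kappa m}$ on $[-2L,-2\eta]$, by part (i).
- $\|F_2\|_I\le e^{C\eta^{1/3}m}$, and $F_2$ has degree at most $(1+2\eta^{1/3})m$ in $e^u$.

Given a large target degree $m'$, take $m=\lfloor m'/(1+2\eta^{1/3})\rfloor$ and normalize $F_2$. If $\eta$ is small enough in terms of $\varepsilon$, this proves (ii) with $\eta_1=2\eta$ and $\eta_2=\eta/4$. ∎

## C Proof of Theorem 1

Write $\kappa_l=\kappa_l(L)$.

**Lemma 2.** *For $l\ge2$, $\kappa_{l+1}\le2\kappa_l$.*

*Proof.* Put $X_l=\cosh(\kappa_l/l)$. By (2),
$$s_l\{1+2\coth(L/l)\}\le X_l\le1+2\coth(L/l).$$
Concavity of $\tanh$ gives $\coth\frac L{l+1}\le\frac{l+1}l\coth\frac Ll$. Since $s_2=1$ and $s_l\ge\sqrt3/2$,
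$$X_{l+1}/X_l\le (l+1)/(ls_l)<1.6.$$
Also $X_l\ge3\sqrt3/2$, so $t=\kappa_l/l>1.6$. It follows that
$$\frac{\cosh(4t/3)}{\cosh t}\ge \frac{e^{t/3}}{1+e^{-2t}}>1.6.$$
Thus $\kappa_{l+1}\le\frac43\cdot\frac{l+1}l\kappa_l\le2\kappa_l$. ∎

Let $\nu_0$ be the uniform distribution on the unit ball. Let $a=Le_1$, and write $u=a^\top\xi=L\xi_1$. For $\delta\in(0,1)$, define a similarity $S$ as follows.

- If $k=1$, then $S\xi=(1+\delta)\xi$.
- If $k\ge2$, then $S$ is $\sqrt{1+\delta^2}$ times the rotation in the first two coordinates for which $(S\xi)_1=\xi_1+\delta\xi_2$.

Put $a'=S^\top a$. Then $|a'-a|=L\delta$ and $a'^\top S^{-1}\xi=u$.

**Lemma 3.** *There are $c,C$ with the following property. Let $m\ge1$, $\tau'\in(0,1)$ and $\delta=c\tau' m^{-C}e^{-\kappa_pm}$. Then some function $h$ with $|h|\le\tau'$ satisfies*
$$
\int e^{ru}\big\{(1+h(\xi))(S^{-1}\xi)^\beta-\xi^\beta\big\}\,d\nu_0(\xi)=0\qquad(0\le r\le m,\ |\beta|\le q). \tag{9}
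$$

*Proof.* Consider the space of functions $f(\xi)=\sum_{r\le m}e^{ru}P_r(\xi)$ with $\deg P_r\le q$. This representation is unique. Define
$$f^S(\xi)=\sum_re^{ru}P_r(S\xi),\qquad \Lambda(f)=\int(f^S-f)\,d\nu_0.$$
With $z=(\xi_2,\dots,\xi_k)$, write $f=\sum_\alpha z^\alpha F_\alpha(u)$, where $F_\alpha\in\mathcal F_{m,q+1-|\alpha|}$. If $k=1$, only $\alpha=0$ occurs.

We first show that
$$
\|F_\alpha\|_{[-L,L]}\le Cm^C\|f\|_{L^1(\nu_0)}. \tag{10}
$$
For fixed $\xi_1$, the variable $z$ ranges over a ball of radius $s=(1-\xi_1^2)^{1/2}$. Equivalence of norms on polynomials of degree at most $q$ gives
$$s^{k-1+q}|F_\alpha(u)|\le C\int_{|z|\le s}|f|\,dz,$$
where the integral is read as $|f|$ if $k=1$. By the derivative bound in Theorem 3(i), $|F_\alpha|$ is at least half its maximum on an interval of length $cm^{-4}$. On half of that interval, $s\ge cm^{-2}$. Integration over $\xi_1$ proves (10).

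Let $z^S=z+O(\delta)$ be the last $k-1$ coordinates of $S\xi$. Put $\xi_*=\xi_1$ if $k=1$, and $\xi_*=\xi_2$ otherwise. By (3),
$$
f^S=\sum_\alpha(z^S)^\alpha\sum_{j}D^jF_\alpha(u)\,(L\delta\xi_*)^j/j! .
$$
We bound the contributions to $\Lambda(f)$ using Theorem 3(i) and (10). Up to a factor $Cm^C\|f\|_{L^1(\nu_0)}$, they are as follows.

- The terms with $j=0$, after subtracting $f$, contribute at most $\delta$.
- If $k=1$, the remaining terms contribute at most $\delta e^{\kappa_{q+1}m}$.
- If $k\ge2$, the terms with $\alpha\ne0$ and $j\ge1$ contribute at most $\delta e^{\kappa_qm}$, since $F_\alpha\in\mathcal F_{m,q}$.
- If $k\ge2$, the term with $\alpha=0$ and $j=1$ is odd in $\xi_2$ and integrates to zero.
- If $k\ge2$, terms with $\alpha=0$ and $j\ge2$ occur only when $q\ge2$. By Lemma 2 they contribute at most $\delta^2e^{\kappa_{q+1}m}\le(\delta e^{\kappa_qm})^2$.

For suitable $c$ and $C$ in the definition of $\delta$, it follows that $|\Lambda(f)|\le\tau'\|f\|_{L^1(\nu_0)}$. By the Hahn–Banach theorem, $\Lambda(f)=\int fh\,d\nu_0$ for some $h$ with $|h|\le\tau'$. Taking $f=e^{ru}(S^{-1}\xi)^\beta$ gives (9). ∎

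*The two models.* In the first model the score is $a$, the loading is $v=\xi\sim\nu_0$, and $w=\xi+\sigma Z$.

For the second model, fix bounded functions $b_\beta$, supported in the unit ball, such that
$$\int b_\beta H_\gamma\,dw=\mathbf 1\{\beta=\gamma\}\qquad(|\beta|,|\gamma|\le q).$$
They exist because the $H_\gamma$ are linearly independent on the ball. Let $e_\beta(\xi)$ be the expression in braces in (9). We may assume $\delta\le\tau'$, so $e_\beta=O(\tau')$.

Let $\varphi_\sigma$ be the density of $\sigma Z$. Give $(\xi,w)$ the density
$$
\varphi_\sigma(w-\xi)+\sum_{|\beta|\le q}e_\beta(\xi)b_\beta(w) \tag{11}
$$
with respect to $\nu_0(d\xi)\,dw$. Take the loading to be $v=S^{-1}\xi$ and the score to be $a'$.

Since $\varphi_\sigma$ is bounded below on the ball of radius $2$, the function (11) equals $(1+O(\tau'))\varphi_\sigma(w-\xi)$. It is therefore positive for small $\tau'$. Its integral in $w$ against $H_\beta$ is $(1+h)(S^{-1}\xi)^\beta$. The case $\beta=0$ shows that $\xi$ has density $1+h$, which integrates to one by (9). Dividing by $1+h$ gives $E[H_\beta(w)\mid v]=v^\beta$.

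The law of $v$ is at least $1-\tau'$ times the uniform law on a ball of radius $R=1/\|S\|\ge1/2$, and $R|a'|=L$. Since $|v-\xi|=O(\tau')$, the law of $w$ given $v$ is within total variation distance $O(\tau')$ of $N(v,\sigma^2I_k)$. For the same reason, $E|w-v|^{2q}\le E|\sigma Z|^{2q}+O(\tau')$. Thus both models satisfy all the requirements once $\tau'$ is a small enough constant.

*Distance between the models.* In both models, $x_j$ has conditional mean $\lambda_j=e^{\mu_j+u}$. The densities of $(x_j,w_j)$ at $(x,w)$ therefore differ by
$$
\sum_\beta b_\beta(w)\int e_\beta(\xi)\sum_{r\ge x}\frac{(-1)^{r-x}\lambda_j^r}{x!\,(r-x)!}\,d\nu_0(\xi).
$$
The terms with $r\le m$ vanish by (9). Summing over $x$ and $j$ shows that the total variation distance between the two samples is at most
$$
Cd\sum_{r>m}\frac{(2e^{b_0+L}\rho)^r}{r!}\le\frac{d(C_1\rho)^{m+1}}{(m+1)!}.
$$

Take $m=K+s$. Since $d\rho^{K+1}<(K+1)!$ and $\rho\le1$, this bound is at most
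$$\frac{C_1^{K+s+1}}{\max\{(K+2)^s,\ s!\}}.$$
It is at most $1/2$ for $s=\lceil C_2(K+2)/\log(K+2)\rceil$ with $C_2$ large. To see this, use $(K+2)^s$ when $K+2\ge C_1^2$, and use $s!$ for the finitely many other values of $K$.

By the two-point testing bound, every estimator has error at least $L\delta/2$ with probability at least $1/4$ under one of the models. Hence
$$\mathcal R\ge cm^{-C}e^{-\kappa_pm}.$$
Substituting $m=K+s$ gives the first bound. Since $\kappa_1=0$ and $m\le C(K+2)$, it also gives the second. ∎

## D Proof of Theorem 2

Write $\kappa=\kappa_p(L)$.

**Lemma 4.** *Let $p\ge2$. There is a constant $C_0$ such that the following holds for every $\varepsilon>0$ and all $m\ge m_0(\varepsilon)$. Suppose that $(a,\nu)$ and $(a',\nu')$ satisfy Assumption 1 and that*
$$
|M_{r\beta}(a,\nu)-M_{r\beta}(a',\nu')|\le e^{-C_0m}\qquad(0\le r\le m,\ |\beta|\le q).
$$
*Then $|a-a'|\le e^{-(\kappa-2\varepsilon)m}$.*

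*Proof.* Let $R$ and $R'$ be the two radii. By symmetry, assume $u_1:=R|a|\ge R'|a'|$. Write $E$ and $E'$ for integration under $\nu$ and $\nu'$. Put $u=a^\top v$, $u'=a'^\top v$ and $b=a'-a$, and assume $b\neq0$. Under their respective laws, $u$ and $u'$ both lie in $I=[u_1-2L,u_1]$.

*Step 1: a preliminary bound.* The logarithm is analytic near $[e^{-L},e^L]$. So there is a polynomial $Q$ of degree less than $m$, with coefficients bounded by $e^{Cm}$, such that
$$|Q(e^t)-t|\le Ce^{-c_1m}\qquad\text{for }|t|\le L.$$
Take $C_0$ large, and let $\approx$ denote equality up to $Ce^{-c_1m}$.

If $q\ge2$, then
$$
E[vv^\top]a\approx E[vQ(e^u)]\approx E'[vQ(e^{u'})]\approx E'[vv^\top]a'\approx E[vv^\top]a',
$$
and $E[vv^\top]\succeq cI_k$.

If $q=1$, then $k=1$ because $p\ge2$. Using the polynomial $(\lambda-1)Q(\lambda)$ in the same way gives
$$aE[v(e^u-1)]\approx a'E[v(e^u-1)].$$
Here $|E[v(e^u-1)]|=E[u(e^u-1)]/|a|\ge c$. In both cases,
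$$
|b|\le Ce^{-c_1m}. \tag{12}
$$

*Step 2: the sharp bound.* We may assume $\varepsilon<\min(c_1,L_0)$. Take $F(u)=\Phi(e^u,u)$ from Theorem 3(ii).

By (3) and Theorem 3(i), the coefficient of each power of $y$ in $\Phi(\lambda,y)$ is a polynomial in $\lambda$ bounded by $e^{Cm}$ for $\log\lambda\in I$. Bernstein's inequality and Cauchy's estimate then bound every coefficient of $\Phi$ by $e^{Cm}$.

Put $t(v)=1$ if $k=1$, and $t(v)=b^\top v/|b|$ if $k\ge2$. By the definition of $p$, the polynomial
$$\Psi(\lambda,v)=t(v)\,\Phi(\lambda,a'^\top v)$$
has degree at most $q$ in $v$. We have $|E'\Psi(e^{u'},v)|=|E'[t(v)F(u')]|\le1$. Therefore $|E\Psi(e^u,v)|\le2$ when $C_0$ is large.

Expand this expectation by (3), using $a'^\top v=u+b^\top v$. Theorem 3(i) bounds the terms of order two and higher, so
$$
|b|\,\big|E[\zeta(v)DF(u)]\big|\le3+C|b|^2m^2e^{\kappa m},\qquad \zeta(v)=t(v)\,\frac{b^\top v}{|b|}. \tag{13}
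$$

We have $|\zeta|\le1$. On the set $\{u\ge u_1-\eta_1\}$, the function $\zeta$ has constant sign and $DF(u)\ge0$. The complement of this set contributes at most $e^{-\eta_2m}\|DF\|_I$ in absolute value.

By the derivative bound in Theorem 3(i), $DF\ge\|DF\|_I/2$ on a subinterval of $[u_1-\eta_1,u_1]$ of length $cm^{-4}$. The corresponding slab of $\{|v|\le R\}$ contains a ball of radius $cm^{-4}$. By Assumption 1, the integral of $|\zeta|$ over this ball under $\nu$ is at least $cm^{-C}$. Hence, for large $m$,
$$
|E[\zeta(v)DF(u)]|\ge cm^{-C}\|DF\|_I\ge cm^{-C}e^{(\kappa-\varepsilon)m}.
$$
By (12) and $\varepsilon<c_1$, the last term in (13) is at most half the left side for large $m$. Thus $|b|\le Cm^Ce^{-(\kappa-\varepsilon)m}$, which proves the lemma. ∎

To finish the proof of Theorem 2, note that a Poisson variable with mean $\lambda$ satisfies
$$E(x)_r^2=\sum_{l=0}^r\binom rl^2l!\,\lambda^{2r-l}.$$
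Also $EH_\beta(w)^2\le C$ by Assumption 2. For $r\le m\le K$, it follows that
$$
\operatorname{Var}\hat M_{r\beta}\le\frac{C^mm!}{d\rho^m}\le\frac{C^mm!}{K!}\le C^mm^{-(K-m)}.
$$

Let $\Delta=\max_{r,\beta}|\hat M_{r\beta}-M_{r\beta}(a,\nu)|$. With $m$ as in Algorithm 1 and $K$ large, the variance bound gives $E\Delta\le e^{-cK\sqrt{\log K}}$.

The moments of $(\hat a,\hat\nu)$ and $(a,\nu)$ differ by at most $2\Delta+e^{-K^2}$. By Markov's inequality, the hypothesis of Lemma 4 holds outside an event of probability at most $e^{-c'K\sqrt{\log K}}$. The loss never exceeds $4L$, so
$$
E|\hat a-a|\le e^{-(\kappa-2\varepsilon)m}+4Le^{-c'K\sqrt{\log K}}
$$
uniformly under Assumptions 1 and 2. Since $m/K\to1$ and $\varepsilon$ is arbitrary, the theorem follows. ∎
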